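# Direct Methods With Zero Integer Gap for Regular Nonresonant Mixed–Integer Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Outer convexification assigns a weight to every mode of a mixed–integer optimal control problem, but the modes still share one continuous control. We ask what this does to the relaxation. We consider singlestage ODE problems with path and terminal constraints, discretized by piecewise constant controls on a common grid. We make three assumptions at each optimal Young measure: the continuous control steers the active constraints independently, multipliers of first order path constraints have no atoms, and no two optimal modes ask for the same value of the continuous control. We prove that every global solution of the relaxed problem on every sufficiently fine grid is then binary. The integer gap is exactly zero, even on chattering and path–constrained arcs. Suppose in addition that there are finitely many optimal Young measures, at least two continuous controls, and only interior nondegenerate minimizers of the Hamiltonian. Then the third assumption holds after almost every small mode–dependent offset of the continuous control, which leaves the integer problem unchanged. With one continuous control this can fail. Exactness has a price. Without state constraints, a unique nonresonant optimum that uses more than one mode forces the relaxed problem to have exponentially many local minima.

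**Keywords** Optimal control · Mixed–integer programming · Exact relaxation

**Mathematics Subject Classification (2000)** 49M25 · 90C11 · 49J45

## 1 Introduction

Picture a driver with a gear lever and a pedal. A convexified model allows the car to be half in second gear and half in third. There is still only one pedal, however, and the two gears may call for different pedal positions. Any mixture of the gears then has to put up with a compromise. This leads to our question: *does the relaxation still relax anything when the modes have to share a continuous control?*

The relaxation we mean is problem (RC) of Sager, Bock and Reinelt [11]. They prove that binary controls approximate its solutions arbitrarily well. Their algorithm solves (RC) on a grid, fixes the continuous control and then rounds. In their Remark 11 they note that it may pay to leave this control free.

Later work has measured the loss caused by rounding. Under regularity assumptions, sum up rounding changes states, objective and constraints by $O(h)$ on a grid of mesh $h$ [10]. Tight constants are given in [4], and weaker assumptions and further rates in [5,6]. To our knowledge, none of these works determines when there is nothing to round.

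The closest observation we know is due to Wu, Sun and Chen [13]. They obtain bang–bang solutions of the embedded problem for switched linear–quadratic systems in continuous time. The embedding of Bengea and DeCarlo [3] avoids the sharing by giving each mode its own copy of the control. That a concave penalty can enforce integrality is classical [8], and such terms are added on purpose in [9]. We show that (RC) often contains one already. If two modes have the Hamiltonians $|u-u_1|^2$ and $|u-u_2|^2$, then
$$\min_u\; q\,|u-u_1|^2+(1-q)\,|u-u_2|^2=q(1-q)\,|u_1-u_2|^2 .$$
On one grid cell this penalty has order $h$, while the second order effect of the cell on the state has order $h^2$.

Constraints make the matter less simple. They can force fractional weights, and on path–constrained arcs they can keep the weights fractional at strict local solutions on every grid. Our proof for global solutions uses changes on a single cell, as does Mordukhovich's approximate maximum principle [7, Section 6.4]. In contrast to that principle, we do not relax the equality constraints. We restore feasibility exactly by means of the continuous control.

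Section 3 proves the zero gap result under the three assumptions named in the abstract, and then the result on offsets. Section 4 treats local solutions in the absence of path constraints. Section 5 contains examples that show the limits of the results.

## 2 Problem formulation

We consider $m\ge 2$ modes with right hand sides $f_i(x,u)=f(x,w^i,u)$. The continuous control takes values in a compact convex set $U\subset\mathbb R^{n_u}$ with nonempty interior. Let $\Delta\subset\mathbb R^m$ be the unit simplex and $F(x,q,u)=\sum_i q_if_i(x,u)$. All functions are twice continuously differentiable. Running costs and explicit time dependence are represented by additional states.

**Definition 1 (Convexified problems (RC) and (BC))**
*Problem (RC) is to minimize $E(x(T))$ over measurable controls $\tilde w(t)\in\Delta$, $u(t)\in U$ subject to*
$$\dot x=F(x,\tilde w,u),\qquad x(0)=x_0, \tag{1a}$$
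$$c_l(x(t))\le 0,\qquad t\in[0,T],\quad l=1,\dots,n_c, \tag{1b}$$
$$r(x(T))=0\in\mathbb R^d. \tag{1c}$$
*In problem (BC) the values $\tilde w(t)$ must be vertices of $\Delta$. The infima are $\Phi^{\rm RC}$ and $\Phi^{\rm BC}$.*

**Definition 2 (Problems on a grid)**
*Let $G$ be a grid $0=t_0<\dots<t_N=T$ with cells $I_k=[t_k,t_{k+1}]$ of lengths $h_k$ and mesh $h=\max h_k$. In $(\mathrm{RC})_G$ and $(\mathrm{BC})_G$ the controls have constant values $(q_k,u_k)$ on $I_k$, and (1b) is imposed at the grid points. The optimal values are $\Phi^{\rm RC}_G$ and $\Phi^{\rm BC}_G$, and their difference is the integer gap. A cell is fractional if $q_k$ is not a vertex.*

Thus $(\mathrm{RC})_G$ is the multiple shooting program of [11] with piecewise constant $u$, after elimination of the node values. The limits of grid controls are Young measures.

**Definition 3 (Fully convexified problem (FC))**
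*Let $\mathcal Y$ be the set of measurable families $\nu=(\nu_t)$ of probability measures on $V=\{1,\dots,m\}\times U$. Problem (FC) is to minimize $E(x(T))$ over $\mathcal Y$ subject to (1b), (1c) and*
$$\dot x=\int_V f_i(x,u)\,d\nu_t(i,u),\qquad x(0)=x_0 .$$
*Its optimal value is $\Phi^{\rm FC}$.*

We assume throughout that (FC) is feasible, and that the states of all $\nu\in\mathcal Y$ exist on $[0,T]$ and stay in one compact set. A control $(\tilde w,u)$ is identified with $\nu_t=\sum_i\tilde w_i(t)\delta_{(i,u(t))}$.

We use the following standard facts [12]. The weak-$*$ topology makes $\mathcal Y$ compact and metrizable. States and solutions of variational equations depend continuously on $\nu$, uniformly in time. Along any sequence of grids with $h\to0$, every $\nu$ is a limit of binary grid controls. In particular, (FC) has an optimal solution.

## 3 Determining the integer gap

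### 3.1 Regularity and resonance

Let $\nu$ be an optimal solution of (FC) with state $x$ and active sets $Z_l=\{t: c_l(x(t))=0\}$. Let $\Psi(t,s)$ be the transition matrix of $A(t)=\int_V\partial_xf_i(x(t),u)\,d\nu_t$. The derivatives $E'$, $r'$ and $c_l'$ are evaluated along $x$.

Let $\mathcal V$ be the set of continuous maps $\psi:[0,T]\times U\to\mathbb R^{n_u}$ such that $u+s\psi(t,u)\in U$ for all $(t,u)$ and all sufficiently small $|s|$, uniformly in $(t,u)$. Since $U$ is convex, $\mathcal V$ is a linear space. The first order response of the state to $\psi$ is
$$\xi_\psi(t)=\int_0^t\Psi(t,s)\int_V\partial_uf_i(x(s),u)\,\psi(s,u)\,d\nu_s\,ds .$$

**Definition 4 (Regularity)**
*The solution $\nu$ is regular if the linear map*
$$D\psi=\big((c_l'\xi_\psi|_{Z_l})_l,\;r'\xi_\psi(T)\big)$$
*from $\mathcal V$ to $\prod_lC(Z_l)\times\mathbb R^d$ has dense range.*

This is a linear independence constraint qualification with respect to $u$. It holds trivially if there are no constraints. For regular $\nu$ the last $d$ components of $D$ are surjective, so we can fix $\psi_1,\dots,\psi_d\in\mathcal V$ with $r'\xi_{\psi_j}(T)=e_j$. With their help, any target of $D$ can be approximated while its last $d$ components are matched exactly.

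For $\eta_0\in\mathbb R$, $\eta\in\mathbb R^d$ and signed measures $\mu_l$ on $Z_l$, define the row vector
$$\lambda(t)=(\eta_0E'+\eta^Tr')\Psi(T,t)+\sum_l\int_{(t,T]}c_l'(x(s))\Psi(s,t)\,d\mu_l(s) \tag{2}$$
and the Hamiltonians $H_i(t,u)=\lambda(t)f_i(x(t),u)$. Fubini's theorem gives
$$(\eta_0E'+\eta^Tr')\,\xi_\psi(T)+\sum_l\int c_l'\xi_\psi\,d\mu_l=\int_0^T\!\!\int_V\partial_uH_i\;\psi\,d\nu_t\,dt . \tag{3}$$

The minimum principle (Theorem 14) provides a nonzero multiplier with $\eta_0\ge0$ and $\mu_l\ge0$ such that, for almost all $t$, the measure $\nu_t$ is concentrated where $H_i(t,u)$ equals
$$H^*(t)=\min_{(i,u)\in V}H_i(t,u).$$
For such a multiplier the right hand side of (3) vanishes. If $\nu$ is regular, a pair $(\eta,\mu)$ that annihilates the range of $D$ is zero. Hence $\eta_0>0$, and the multiplier with $\eta_0=1$ is unique. In this section $\lambda$ and $H_i$ refer to this multiplier.

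**Definition 5 (Resonance times and jump times)**
*Let $\nu$ be regular. A time $t$ is a resonance time if there are modes $i\ne j$ and a single value $u\in U$ with*
$$H_i(t,u)=H_j(t,u)=H^*(t).$$
*It is a jump time if, for some $l$, we have $\mu_l(\{t\})>0$ and the function $(i,u)\mapsto c_l'(x(t))f_i(x(t),u)$ is not constant. We call $\nu$ nonresonant if it has no resonance times.*

Several modes may be optimal at once without resonance, as long as they need different values of $u$. On the other hand, if $u$ enters all modes through the same additive term, every tie between optimal modes is a resonance. Atoms of the multipliers of higher order path constraints do not give jump times.

### 3.2 Exactness on fine grids

**Lemma 6 (Convergence)**
*Let (FC) have a regular optimal solution, and let $G_n$ be grids whose mesh tends to zero. Then $(\mathrm{BC})_{G_n}$ is feasible for large $n$, and*
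$$\lim\Phi^{\rm RC}_{G_n}=\lim\Phi^{\rm BC}_{G_n}=\Phi^{\rm FC}=\Phi^{\rm RC}=\Phi^{\rm BC}.$$
*Every accumulation point of global solutions of $(\mathrm{RC})_{G_n}$ is optimal for (FC).*

**Proof.** Let $\nu$ be regular and optimal. Choose $\psi_0$ with $c_l'\xi_{\psi_0}<0$ on $Z_l$ and $r'\xi_{\psi_0}(T)=0$. Take binary grid controls that converge to $\nu$.

For small $\theta\in\mathbb R^{d+1}$, replace $u_k$ by $u_k+\sum_{j=0}^d\theta_j\psi_j(t_k,u_k)$ and call the resulting state $X_n(\theta)$. These maps converge in $C^1$ to the corresponding map $X(\theta)$ for $\nu$, and $\partial_{\theta_j}X(0)=\xi_{\psi_j}$.

The implicit function theorem gives a curve $\theta(s)=(s,o(s))$ along which $X$ satisfies (1c). For small $s>0$, the state $X(\theta(s))$ satisfies (1b) strictly on all of $[0,T]$. Fix such an $s$. The Jacobian of the terminal constraint with respect to $(\theta_1,\dots,\theta_d)$ is invertible. Hence there are $\theta^n\to\theta(s)$ for which $X_n(\theta^n)$ satisfies (1c) and, for large $n$, also (1b). Letting $s\to0$ we obtain $\limsup\Phi^{\rm BC}_{G_n}\le\Phi^{\rm FC}$ and $\Phi^{\rm BC}\le\Phi^{\rm FC}$.

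Conversely, the states are uniformly Lipschitz, so every limit of feasible grid controls is feasible for (FC). Together with $\Phi^{\rm FC}\le\Phi^{\rm RC}\le\Phi^{\rm BC}$ and $\Phi^{\rm RC}_G\le\Phi^{\rm BC}_G$, this proves all assertions. ■

The next lemma is the main step. It applies to changes of any size on one cell, which will allow us to exclude even very small positive weights.

**Lemma 7 (Changes on one cell)**
*Let global solutions of $(\mathrm{RC})_{G_n}$, with mesh tending to zero, converge to a regular optimal solution $\nu$. Let cells $J_n$ of $G_n$ shrink to a time $t^*$ that is not a jump time. Suppose that replacing the control on $J_n$ by another element of $\Delta\times U$ changes the right hand side by $\varepsilon_ng_n(x)$, where $0<\varepsilon_n\le1$ and $g_n\to g$ locally uniformly. Let $g$ be a difference of two convex combinations of fields $f_i(\cdot,u)$. Then*
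$$\lambda(t^*)\,g(x(t^*))\ge0 .$$

**Proof.** Put $\zeta=g(x(t^*))$, $s_n=\varepsilon_n|J_n|$ and $\pi_l(t)=c_l'(x(t))\Psi(t,t^*)\zeta$. Since $t^*$ is not a jump time,
$$\pi_l(t^*)\,\mu_l(\{t^*\})=0\quad\text{for all } l. \tag{4}$$
Fix $\epsilon>0$. We proceed in four steps.

1. *A continuous majorant.* Choose continuous functions $\omega^\pm$ with values in $[0,1]$. The function $\omega^+$ is $0$ for $t\le t^*-2\epsilon$ and $1$ for $t\ge t^*-\epsilon$. The function $\omega^-$ is $0$ for $t\le t^*+\epsilon$ and $1$ for $t\ge t^*+2\epsilon$. Set
$$\gamma_l=\omega^+\max(\pi_l,0)+\omega^-\min(\pi_l,0).$$
Let $\chi_n(t)$ be the fraction of $J_n$ that lies before $t$. For large $n$ we have $\omega^-\le\chi_n\le\omega^+$, and therefore $\chi_n\pi_l\le\gamma_l$. Moreover,
$$0\le\gamma_l-1_{(t^*,T]}\pi_l\le|\pi_l|\,1_{\{|t-t^*|\le2\epsilon\}}. \tag{5}$$
By regularity there is $\psi_0\in\mathcal V$ with
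$$-3\epsilon\le c_l'\xi_{\psi_0}+\gamma_l\le-\epsilon\ \text{ on }Z_l,\qquad r'\big(\xi_{\psi_0}(T)+\Psi(T,t^*)\zeta\big)=0. \tag{6}$$

2. *The comparison control.* Make the given change on $J_n$. On every other cell add $s_n(\psi_0+\sum_{j=1}^d\theta_j\psi_j)(t_k,u_k)$ to $u_k$, where $|\theta|\le1$. The new values lie in $U$ for large $n$. Let $x_n$ be the old state and $\hat x_n$ the new one.

   The right hand side changes by $O(s_n)$ in $L^1$, so Gronwall's inequality gives $\hat x_n-x_n=O(s_n)$. Hence $(\hat x_n-x_n)/s_n$ solves the variational equation along $x_n$ up to a remainder that is $o(1)$ in $L^1$. The source term on $J_n$ is $(\zeta+o(1))/|J_n|$. Variation of constants and the convergence to $\nu$ yield
$$\frac{\hat x_n(t)-x_n(t)}{s_n}=\xi_{\psi_0}(t)+\sum_{j=1}^d\theta_j\xi_{\psi_j}(t)+\chi_n(t)\Psi(t,t^*)\zeta+o(1), \tag{7}$$
uniformly in $t$ and $\theta$.

3. *Feasibility.* By (6) and (7), we have $r(\hat x_n(T))/s_n=\theta+o(1)$, and the left hand side is continuous in $\theta$. Brouwer's theorem gives $\theta=\theta^n\to0$ for which (1c) holds exactly.

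   On a fixed neighborhood of $Z_l$, the same two formulas give $c_l(\hat x_n)\le c_l(x_n)$ for large $n$. Outside this neighborhood $c_l(x)$ is negative and bounded away from zero, and $\hat x_n\to x$ uniformly. Thus the comparison control is feasible for $(\mathrm{RC})_{G_n}$.

4. *The objective.* Global optimality and (7) imply the inequality below. The equality follows from (2), (3) and the second part of (6):
$$0\le E'\big(\xi_{\psi_0}(T)+\Psi(T,t^*)\zeta\big)=\lambda(t^*)\zeta-\sum_l\int\big(c_l'\xi_{\psi_0}+1_{(t^*,T]}\pi_l\big)\,d\mu_l .$$
With (5) and (6) we obtain
$$0\le\lambda(t^*)\zeta+\sum_l\Big(3\epsilon\,\mu_l(Z_l)+\int_{|t-t^*|\le2\epsilon}|\pi_l|\,d\mu_l\Big).$$
By (4) the sum tends to zero as $\epsilon\to0$. ■

**Theorem 8 (Zero integer gap)**
*Let every optimal solution of (FC) be regular.*

*(a) Suppose that global solutions of $(\mathrm{RC})_{G_n}$, with mesh tending to zero, converge to $\nu$. Then every accumulation point of their fractional cells is a resonance time or a jump time of $\nu$.*

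*(b) If no optimal solution of (FC) has a resonance time or a jump time, then there is $h_0>0$ such that on every grid of mesh at most $h_0$, every global solution of $(\mathrm{RC})_G$ is binary. In particular,*
$$\Phi^{\rm RC}_G=\Phi^{\rm BC}_G .$$

**Proof.** By Lemma 6 the limit $\nu$ is optimal. Let fractional cells $J_n$ shrink to a time $t^*$ that is not a jump time. After passing to a subsequence, the controls $(q^n,u^n)$ on these cells converge to some $(q^*,u^*)$. We may also assume that two fixed modes $i\ne j$ have positive weights for all $n$. These weights may tend to zero.

First replace the control on $J_n$ by an arbitrary pure control $(p,v)\in V$. Lemma 7 with $\varepsilon_n=1$ gives
$$\sum_kq_k^*H_k(t^*,u^*)\le H_p(t^*,v).$$
Hence $\min_kH_k(t^*,u^*)=H^*(t^*)$.

Next keep $u^n$ and move the whole weight of mode $i$ to another mode $p$. Lemma 7 with $\varepsilon_n=q^n_i$ gives $H_i(t^*,u^*)\le H_p(t^*,u^*)$. Thus $H_i(t^*,u^*)=H^*(t^*)$. The same holds for $j$, so $t^*$ is a resonance time. This proves (a).

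If (b) were false, there would be global solutions with a fractional cell on grids with mesh tending to zero. The compactness of $\mathcal Y$ and of $[0,T]$ then contradicts (a). ■

The same mechanism affects the undiscretized problem. Theorem 9 of [11] starts from an optimal solution of (RC), and the decoupling proposed there fixes the continuous control of that solution.

**Corollary 9 (Attainment and decoupling)**
*Let every optimal solution of (FC) be regular, with resonance times of measure zero. Then every optimal solution of (RC) is binary almost everywhere. If (BC) has no optimal solution, then neither has (RC). In that case, for every fixed measurable $u(\cdot)$, the infimum of (RC) over $\tilde w$ is strictly larger than $\Phi^{\rm BC}$.*

**Proof.** By Lemma 6, an optimal solution of (RC) is optimal for (FC). By the minimum principle, almost every time at which it is fractional is a resonance time. This proves the first two assertions. For fixed $u(\cdot)$, the feasible $\tilde w$ form a weak-$*$ compact set on which the objective is continuous. The infimum is therefore infinite or attained, and so it cannot equal $\Phi^{\rm RC}=\Phi^{\rm BC}$. ■

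### 3.3 Offsets of the continuous control

The integer problem is not affected if each mode measures $u$ on a scale of its own. The relaxation is affected, because it uses the same number $u$ in all modes. We now show that under standard nondegeneracy assumptions, resonance depends on an exceptional choice of these scales.

For a regular optimal solution, define the contact sets
$$C_i=\{(t,u):H_i(t,u)=H^*(t)\}.$$
Suppose that there are no jump times. Then every jump of $H_i(t,u)$ in $t$ is independent of $(i,u)$. Consequently $H_i-H^*$, $\partial_uH_i$ and $\partial_{uu}H_i$ are continuous, and the sets $C_i$ are compact.

**Theorem 10 (Almost every offset)**
*Let (FC) have finitely many optimal solutions, all regular and without jump times. For each of them, assume that $u\in\operatorname{int}U$ and that $\partial_{uu}H_i(t,u)$ is positive definite whenever $(t,u)\in C_i$. Fix $\chi\in C_c^\infty(\operatorname{int}U)$ equal to $1$ in a neighborhood of all these values $u$. For small $a=(a_1,\dots,a_m)\in(\mathbb R^{n_u})^m$ consider the problem with the modes*
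$$f_i^a(x,u)=f_i\big(x,\,u+\chi(u)a_i\big).$$
*Up to relabeling the values of $u$, its problems (BC) and $(\mathrm{BC})_G$ do not depend on $a$. Moreover:*

*(a) Suppose that $n_u\ge2$, or that for each optimal solution two modes attain $H^*$ at only countably many times. Then for all small $a$ outside a closed null set, the conclusion of Theorem 8(b) holds, with $h_0$ depending on $a$.*

*(b) Suppose that $n_u=1$. Then for almost every small $a$ there is a finite set of times such that, on all sufficiently fine grids, the fractional cells of global solutions lie in any prescribed neighborhood of this set.*

**Proof.** For small $a$, the map $u\mapsto u+\chi(u)a_i$ is a diffeomorphism of $U$. Applied in each mode, it identifies the binary controls of the two problems, and also their Young measures. States and multipliers are preserved, and the contact set $C_i$ is translated by $-a_i$ in the variable $u$. We treat the finitely many optimal solutions one at a time.

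1. *The contact sets lie on Lipschitz curves.* Put $s(t)=t+\sum_l\mu_l([0,t])$. By (2), both $x$ and $\lambda$ are Lipschitz with respect to $s$. Near a point of $C_i$ we have $\partial_{uu}H_i\succeq\beta I$ with $\beta>0$, and $\partial_uH_i$ vanishes on $C_i$. Two points $(t,u)$ and $(t',u')$ of $C_i$ in such a neighborhood therefore satisfy
$$\beta|u-u'|\le|\partial_uH_i(t,u')-\partial_uH_i(t',u')|\le C\,|s(t)-s(t')| .$$
By compactness, $C_i$ is covered by finitely many graphs $u=\upsilon(s(t))$, with $\upsilon$ Lipschitz on $[0,s(T)]$.

2. *Resonant offsets.* The translated sets $C_i$ and $C_j$ meet at time $t$ if and only if
$$a_i-a_j=v-v'\quad\text{for some }(t,v)\in C_i,\ (t,v')\in C_j .$$
These differences form a compact set. By step 1 it lies on finitely many Lipschitz curves, so it is a null set if $n_u\ge2$. Under the other assumption in (a) it is countable.

   If $n_u=1$, a Lipschitz function on a compact interval takes almost every value only finitely often, and $s$ is injective. So for almost every $a$ the translated sets meet at only finitely many times.

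3. *Regularity is preserved.* Take $a$ such that the translated contact sets meet at only finitely many times. Let $(\eta,\mu)$ annihilate the range of the map $D$ of the new problem, and let $p$ be the function (2) formed with $\eta_0=0$. Let $\nu^a$ be the Young measure that corresponds to $\nu$. Consider the vector measures
$$p(t)\,\partial_uf_i^a(x(t),u)\;\nu_t^a(i,du)\,dt,\qquad i=1,\dots,m .$$
They are carried by the translated contact sets, so they are mutually singular and supported in $[0,T]\times\operatorname{int}U$.

   The space $\mathcal V$ contains all continuous maps with compact support in this set. By (3) the sum of the measures is therefore zero, and so each of them is zero. It follows that $p\,\partial_uf_i=0$ almost everywhere with respect to $\nu$. By (3) again, $(\eta,\mu)$ annihilates the range of the original $D$, and hence vanishes.

The new problem thus has only regular optimal solutions, none of which has jump times. There are no resonance times in case (a) and finitely many in case (b). Theorem 8 and the compactness of $\mathcal Y$ complete the proof. ■

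Corollary 9 applies to the problem with offsets in both cases.

## 4 Local solutions

Direct methods usually compute local solutions. In this section there are no path constraints. Section 5.1 shows why they have to be excluded from Theorem 11.

### 4.1 Fractional cells

The following estimate holds on every grid and needs no constraint qualification. The allowance of one cell per constraint resembles the Shapley–Folkman bound for separable programs [2].

Given a grid control and $(\eta_0,\eta)$, form $\lambda$ and $H_i$ by (2) along this control. Let $P_k$ be the orthogonal projection onto the directions of the face of $U$ that contains $u_k$ in its relative interior. For a fractional cell put
$$\delta_k=\max\Big|P_k\,\frac1{h_k}\int_{I_k}\partial_u(H_i-H_j)(t,u_k)^T\,dt\Big| ,$$
where the maximum is taken over the pairs of modes with positive weights.

**Theorem 11 (Fractional cells of local solutions)**
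*Assume that there are no path constraints. There is a constant $C$, depending only on the problem data, with the following property. Every local solution of $(\mathrm{RC})_G$, on any grid, has a multiplier with $\eta_0\ge0$ and $|(\eta_0,\eta)|=1$ such that all but at most $d$ of its fractional cells satisfy*
$$\delta_k^2\le C\,h_k .$$

**Proof.** Restrict each $q_k$ and $u_k$ to the relatively open face of $\Delta$ or $U$ that contains it. By Theorem 15 there is a unit multiplier for which the Hessian of $\mathcal L=\eta_0E(x(T))+\eta^Tr(x(T))$ in these variables has at most $d$ negative eigenvalues.

Write $y=(q,u)$ and $H=\lambda F$. For a piecewise constant direction $z$ with linearized state $\xi$, the second variation is
$$\mathcal L''[z,z]=(\eta_0E+\eta^Tr)''[\xi(T),\xi(T)]+\int_0^T H_{xx}[\xi,\xi]+2H_{xy}[\xi,z]+H_{yy}[z,z]\;dt .$$
Since $\|\xi\|_\infty\le\mathrm{const}\cdot\|z\|_{L^1}$, we have
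$$\mathcal L''[z,z]\le\int_0^TH_{yy}[z,z]\,dt+C_1\|z\|_{L^1}^2 .$$
Let $M\ge1$ bound all $\delta_k$ and all $\|\partial_{uu}H_i\|$. Both $C_1$ and $M$ can be chosen to depend only on the data. Set $C=4(d+1)MC_1$.

Suppose that $d+1$ fractional cells satisfy $\delta_k^2>Ch_k$. On each of them, let $i,j$ be a maximizing pair and $g_k$ the corresponding projected vector, so that $|g_k|=\delta_k$. Take
$$z=\alpha_k\,(e_i-e_j,\;-g_k/M)$$
on these cells, and $z=0$ elsewhere. Then $|z|\le2|\alpha_k|$ on $I_k$. As $H$ is linear in $q$,
$$\int_{I_k}H_{yy}[z,z]\,dt\le h_k\alpha_k^2\Big(-\frac{2\delta_k^2}{M}+\frac{\delta_k^2}{M}\Big).$$
The Cauchy–Schwarz inequality now gives
$$\mathcal L''[z,z]\le\sum_kh_k\alpha_k^2\Big(4(d+1)C_1h_k-\frac{\delta_k^2}{M}\Big)<0\qquad\text{for }\alpha\ne0 .$$
So the Hessian is negative definite on a space of dimension $d+1$, which is a contradiction. ■

Sometimes $\delta_k$ can be read off from the model. The next case arises when the price of a resource depends on the mode.

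**Corollary 12 (Mode–dependent prices)**
*Assume that there are no path or terminal constraints. Let the dynamics be $g_i(x)+g(x,u)$ and the running costs $\ell_i(x)+\ell(x,u)+p_i^Tu$, with pairwise distinct $p_i$. On all sufficiently fine grids, every local solution of $(\mathrm{RC})_G$ is binary on each cell with $u_k\in\operatorname{int}U$.*

**Proof.** Here $d=0$, $\eta_0=1$ and $\partial_u(H_i-H_j)=(p_i-p_j)^T$. Apply Theorem 11. ■

### 4.2 The number of local solutions

A relaxation that is exact may inherit the difficulty of the integer problem. The next theorem shows that this happens as soon as the optimum contains a single switch.

**Theorem 13 (Exponentially many local solutions)**
*Assume that there are no path or terminal constraints. Let (FC) have a unique optimal solution $\nu$. Suppose that $\nu$ is nonresonant and does not use one and the same mode at almost all times. Then there are $\kappa,\sigma>0$ such that the following holds on the equidistant grid with $N$ cells, for all large $N$. Problem $(\mathrm{RC})_G$ has at least $2^{\kappa N}$ binary local solutions with different mode sequences, and one of them has a value of at least $\Phi^{\rm BC}_G+\sigma$.*

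**Proof.**

1. The functions $H_i^*(t)=\min_uH_i(t,u)$ are continuous. The closed sets $\{H_i^*=H^*\}$ cover $[0,T]$, and at least two of them are nonempty. By connectedness, two modes $i_1\ne i_2$ attain $H^*$ at a common time $t^\circ$.

   By nonresonance and compactness there is $\beta>0$ such that, for each $(t,u)$, at most one mode satisfies $H_i(t,u)\le H^*(t)+4\beta$. Call mode $i$ *eligible* at $t$ if $H_i^*(t)\le H^*(t)+\beta$.

2. Consider any grid control, with its own state $x^G$ and adjoint $\lambda^G$. Changing the control on $I_k$ changes the objective by $h$ times the change of $\lambda^G(t_k)F(x^G(t_k),\cdot)$, up to $O(h^2)$. The same formula holds for derivatives with respect to $q_k$.

   By uniqueness and compactness, controls with a value close to $\Phi^{\rm FC}$ have states and adjoints uniformly close to those of $\nu$. Hence there is $\epsilon>0$ with the following property. For large $N$ and all grid controls of value at most $\Phi^{\rm FC}+\epsilon$, both formulas hold with the Hamiltonians $H_i(t_k,\cdot)$ of $\nu$, up to an error smaller than $h\beta$.

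3. Take a global solution of $(\mathrm{RC})_G$. For large $N$ it is binary by Theorem 8, and its value is at most $\Phi^{\rm FC}+\epsilon/2$. By step 2 it uses on each cell a mode that is eligible at $t_k$.

   Choose an interval $J\ni t^\circ$ of positive length on which $i_1$ and $i_2$ are eligible. Make it so short that changes of the control within $J$ alter the objective by at most $\epsilon/2$. On each cell contained in $J$, select $i_1$ or $i_2$ arbitrarily. For each resulting mode sequence, minimize globally over $u$. This produces at least $2^{\kappa N}$ controls of value at most $\Phi^{\rm FC}+\epsilon$.

4. Let such a control use mode $i$ on $I_k$. The optimality of $u_k$ and step 2 give
$$H_i(t_k,u_k)\le H_i^*(t_k)+\beta\le H^*(t_k)+2\beta .$$
Thus $H_j(t_k,u_k)>H_i(t_k,u_k)+2\beta$ for all $j\ne i$. The derivative of the objective with respect to $q_k$ in the direction $e_j-e_i$ is therefore at least $h\beta$.

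   By continuity, moving the weights away from their vertices increases the objective in a neighborhood of the control. With the weights at their vertices, $u$ is optimal. So the control is a local solution.

5. At least one of the two modes, say $i_1$, does not have full weight on all of $J$ under $\nu$. The local solutions that select $i_1$ throughout $J$ accumulate only in the compact set of Young measures that give $i_1$ full weight on $J$. On this set the objective has a minimum larger than $\Phi^{\rm FC}$. Lemma 6 now gives the last assertion. ■

In this situation a local solver may return a binary point whose value exceeds the integer optimum by a fixed amount. Such a value is not a lower bound, although the relaxed solution needs no rounding.

## 5 Examples

In all examples $T=1$, $U=[-2,2]$, and grids are equidistant unless stated otherwise. We write $\bar w$ for the mean of $w$ under the weights.

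### 5.1 A path–constrained arc

For $|a|<1$ and $w\in\{-1,1\}$, put $v=u-aw$ and consider
$$\min\int_0^1\tfrac12v^2-x\;dt,\qquad \dot x=w+v,\quad x(0)=-1,\quad x\le0 .$$
Let $\tau=\sqrt3-1$ and $\lambda(t)=\min(t-\tau,0)$. For a feasible control, integration by parts shows that the objective equals
$$\tau+\int_0^1\tfrac12v^2+\lambda(w+v)\;dt+\int_\tau^1|x|\,dt . \tag{8}$$
For Young measures the first integrand is averaged. Hence (FC) has a unique solution. It has $v=-\lambda$ and uses $w=1$ until it reaches $x=0$ at time $\tau$. Afterwards it mixes the two modes equally.

The multiplier is Lebesgue measure on $[\tau,1]$, so there are no jump times. The solution is regular, because $\xi_\psi$ can be any $C^1$ function that vanishes at $0$. The two modes ask for the values $u=-\lambda\pm a$.

*For every $a\ne0$, Theorem 8 gives a zero gap on all fine grids.* The optimum nevertheless chatters on the constrained arc, and by Corollary 9 problem (RC) has no solution.

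*For $a=0$ the gap is at least of order $h$.* Cell averages of the optimal control give $\Phi^{\rm RC}_G\le\Phi^{\rm FC}+O(h^2)$. For a binary control, each cell in $[\tau,1]$ adds at least
$$\tfrac h2v^2+\tfrac{h^2}2|w+v|\ge h^2/8$$
to the minimum of (8). So nonresonance cannot be dropped from Theorem 8(b).

Finally, change the initial value to $x(0)=0$ and let $0<|a|<1$. With the slopes $s_k=(1-a)\bar w_k+u_k$ and the node values $x_k\le0$, the objective of $(\mathrm{RC})_G$ is
$$\frac{a^2}2+\frac h2\sum_k\big((1-a^2)\bar w_k^2+s_k^2\big)-\sum_k(x_{k+1}-x_k)\,\bar w_k+\int_0^1|x|\,dt .$$
The integral is at least $\frac h2\sum_k|x_k|$, so it dominates the preceding sum if $\max_k|\bar w_k|\le h/4$. Therefore $\bar w=0$, $u=0$ is a strict local solution on every equidistant grid. All its cells are fractional and its value is $a^2/2$. An alternating binary control has the value $h/2$. This is why Theorem 11 excludes path constraints.

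### 5.2 One continuous control

For $0<a<1$ and $w\in\{-1,1\}$ consider
$$\min\int_0^1x^2+\big(u-(t-a)w\big)^2\,dt,\qquad\dot x=w,\quad x(0)=0 .$$
The unique solution of (FC) mixes the two modes equally, with $u=\pm(t-a)$. It satisfies the standing assumptions of Theorem 10 and has the single resonance time $a$.

Let $m_k$ be the midpoint of $I_k$. Minimization over $u$ turns the objective of $(\mathrm{RC})_G$ into
$$\int_0^1x^2\,dt+h\sum_k(m_k-a)^2(1-\bar w_k^2)+\frac{h^2}{12}.$$
A binary control has node values in $h\mathbb Z$, so $\int x^2\ge h^2/3$.

A relaxed control can do better. It lets $x$ oscillate between $0$ and $h$ up to the cell that contains $a$. On this cell it uses $\bar w=\pm\frac12$ to reach $h/2$, at a cost of $O(h^3)$. Afterwards it lets $x$ oscillate between $\pm h/2$. Consequently
$$\Phi^{\rm BC}_G-\Phi^{\rm RC}_G\ge\frac{1-a}{4}\,h^2-O(h^3).$$
For the controls used here, a small offset merely moves $a$ and translates $u$. The gap thus stays positive on all fine grids for every small offset. Theorem 10(a) does not extend to $n_u=1$ without a further assumption.

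### 5.3 The threshold for the mesh

For $0<\delta\le1$ and $w\in\{0,1\}$ consider
$$\min\ \big(x(1)-\tfrac12\big)^2+\int_0^1(u-\delta w)^2\,dt,\qquad\dot x=w,\quad x(0)=0 .$$
On an arbitrary grid, minimization over $u$ leaves
$$\Big(\sum_kh_k\bar w_k-\tfrac12\Big)^2+\delta^2\sum_kh_k\bar w_k(1-\bar w_k). \tag{9}$$

On an equidistant grid with odd $N$, the best binary value is $h^2/4$. A control with a single weight $\frac12$ achieves $\delta^2h/4$. All global solutions therefore have a fractional cell if $h>\delta^2$. Since $\delta_k=2\delta$, the order in Theorem 11 is sharp.

If the terminal cost is replaced by the constraint $x(1)=\frac12$, no binary control is feasible for odd $N$. The continuous control cannot steer this constraint. Hence regularity cannot be dropped from Theorem 8.

The minimum of (9) is zero exactly when the cells can be split into two groups of equal total length. This is the partition problem. For this one fixed control problem, computing $\Phi^{\rm RC}_G$ exactly from a given grid is thus NP–hard. For $\delta=0$ the integer problem has the same value, while the relaxation is a convex quadratic program.

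## 6 Summary

For singlestage problems with piecewise constant controls on a common grid we have shown the following.

- If all optimal Young measures are regular, nonresonant and free of jump times, the convexified relaxation has only binary global solutions on fine grids. This includes problems with path and terminal constraints.
- Under the nondegeneracy assumptions of Theorem 10, almost every small offset of two or more continuous controls produces this situation without changing the integer problem. With one continuous control, the fractional cells concentrate at finitely many times and may persist there.
- Without path constraints, all but $d$ fractional cells of a local solution obey $\delta_k^2\le Ch_k$, and this order is sharp.
- Without state constraints, a unique nonresonant optimum that uses several modes entails exponentially many local solutions of the relaxation.

When optimal modes prefer different values of a shared control, the combinatorial work can thus move from the rounding step into the nonlinear program. This is an argument for giving each mode its own copy of the control, as in [3], when a local solver is used.

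Several questions remain open. We do not know whether jump times have to be excluded in Theorem 8, and its proof gives no explicit value of $h_0$. It would also be useful to treat smoother parameterizations of $u$ and multistage problems.

## 7 Appendix

**Theorem 14 (Minimum principle for relaxed controls, see [12, Chapter VI])**
*Let $\nu$ be optimal for (FC). There are $\eta_0\ge0$, $\eta\in\mathbb R^d$ and nonnegative measures $\mu_l$ on $Z_l$, not all zero, with the following property. If $\lambda$ is given by (2), then for almost every $t$ the measure $\nu_t$ is concentrated on the minimizers of $(i,u)\mapsto\lambda(t)f_i(x(t),u)$ over $V$.*

**Theorem 15 (Index bound, see [1])**
*Let $y^*$ be a local minimizer of $\phi$ on an open subset of a Euclidean space, subject to $\varrho(y)=0\in\mathbb R^d$, where $\phi$ and $\varrho$ are of class $C^2$. There is a unit vector $(\eta_0,\eta)$ with $\eta_0\ge0$ such that $\eta_0\phi+\eta^T\varrho$ is stationary at $y^*$ and its Hessian there has at most $d$ negative eigenvalues.*

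**Proof.** We recall the penalty argument. Minimize $\phi+\frac n2|\varrho|^2+|y-y^*|^4$ on a small closed ball around $y^*$. The minimizers $y_n$ converge to $y^*$, so they are eventually interior. At $y_n$ the gradient of the penalized function vanishes. Moreover, the matrix $\phi''+n\varrho^T\varrho''+O(|y_n-y^*|^2)$ is positive semidefinite on $\ker\varrho'(y_n)$, which has codimension at most $d$. Divide both conditions by $|(1,n\varrho(y_n))|$ and pass to a subsequence along which the normalized multipliers and the kernels converge. ■

## References

1. Arutyunov, A.V.: Optimality Conditions: Abnormal and Degenerate Problems. Kluwer, Dordrecht (2000)
2. Aubin, J.P., Ekeland, I.: Estimates of the duality gap in nonconvex optimization. Mathematics of Operations Research **1**, 225–245 (1976)
3. Bengea, S.C., DeCarlo, R.A.: Optimal control of switching systems. Automatica **41**, 11–27 (2005)
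4. Kirches, C., Lenders, F., Manns, P.: Approximation properties and tight bounds for constrained mixed-integer optimal control. SIAM Journal on Control and Optimization **58**, 1371–1402 (2020)
5. Kirches, C., Manns, P., Ulbrich, S.: Compactness and convergence rates in the combinatorial integral approximation decomposition. Mathematical Programming **188**, 569–598 (2021)
6. Manns, P., Kirches, C.: Improved regularity assumptions for partial outer convexification of mixed-integer PDE-constrained optimization problems. ESAIM: Control, Optimisation and Calculus of Variations **26**, 32 (2020)
7. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation II: Applications. Springer, Berlin (2006)
8. Raghavachari, M.: On connections between zero-one integer programming and concave programming under linear constraints. Operations Research **17**, 680–684 (1969)
9. Sager, S.: Numerical Methods for Mixed–Integer Optimal Control Problems. Der andere Verlag, Tönning (2005)
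10. Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in mixed-integer optimal control. Mathematical Programming **133**, 1–23 (2012)
11. Sager, S., Bock, H.G., Reinelt, G.: Direct methods with maximal lower bound for mixed-integer optimal control problems. Mathematical Programming **118**, 109–149 (2009)
12. Warga, J.: Optimal Control of Differential and Functional Equations. Academic Press, New York (1972)
13. Wu, G., Sun, J., Chen, J.: Optimal linear quadratic regulator of switched systems. IEEE Transactions on Automatic Control **64**, 2898–2904 (2019)
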